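# The Critical Exponent of Krasovskii Barrier Certificates for Nearly Linear Stochastic Time-Delayed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krasovskii barrier certificates bound the failure probability of a discrete-time stochastic system with delay $h$ through a function $g(x_k)+\sum_{i=1}^h\tilde g(x_{k-i})$. This work determines how small that bound can be made when the form of $g$ and $\tilde g$ is unrestricted. We consider nondegenerate Gaussian noise of size $\varepsilon$, initial states of size at most $\varepsilon$, and a safe ball of radius $r$. The dynamics are linear, or polynomial on a small ball around an equilibrium. We attach to the linearization a family of $\ell^p$ spectral radii $\rho_p$ and a *critical exponent* $p^\star$. Outside the boundary case $\rho_2=1$, the best certifiable bound behaves as $(\varepsilon/r)^{p^\star}$, uniformly in $h$ and up to an arbitrarily small change of the exponent. Polynomial certificates achieve this rate, and measurable ones cannot improve it. If $\rho_2>1$, then $p^\star=0$. If $\rho_2<1$, which is equivalent to strict feasibility of the quadratic Krasovskii matrix inequality, then $p^\star>2$ and the true failure probability has a Gaussian tail. Even then, $p^\star$ is finite unless the optimal Razumikhin gain is at most one. Planar systems realize every exponent in $(2,\infty)$. For one of them, no such certificate gives a bound below $1$ over $10^6$ steps, although the true failure probability is below $10^{-24}$ for every delay.

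## 1 Introduction

A barrier certificate turns the safety analysis of a stochastic system into the search for a nonnegative function whose expected increment is small (Kushner 1967, Prajna et al. 2007). The search is usually carried out over polynomials, and an unsatisfactory probability bound is met by raising the degree. For systems without delay, recent converse theorems support this practice. Under regularity assumptions, suitable barrier conditions certify every reach-avoid threshold that holds with a strict margin, and polynomials suffice (Xue and Ong 2026, Xue 2026).

With a delay $h$, the state is a history of $h+1$ vectors, and a general polynomial of the history is too large to search for. Akbarzadeh et al. (2026a) therefore use the additive form $g(x_k)+\sum_i\tilde g(x_{k-i})$, whose conditions involve only two state vectors. They introduce Krasovskii quadratic and polynomial control barrier certificates (K-QCBC and K-PCBC), and their experiments give better bounds with degree four than with degree two. This raises the question of how far the improvement continues. We show that it has a limit, and we identify the limit in the small-noise regime.

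**Related literature on time-delayed systems.** Barrier functionals for deterministic delay systems go back to Prajna and Jadbabaie (2005), and a data-driven Krasovskii design is given by Akbarzadeh et al. (2026b). Zhang et al. (2026) obtain sufficient conditions for stochastic systems with memory by backward recursion. In stability theory, the quadratic delay-independent test is known to be conservative (Anderson et al. 1986, in the language of two-dimensional systems), and exact hierarchies use enlarged states (Bliman 2002). Razumikhin functions and their invariant sets are studied by Gielen et al. (2012) and Laraba et al. (2016).

The two ends of our scale $\rho_p$ have close precedents. The radius $\rho_\infty$ is, up to normalization, the $1$-radius of a pair of matrices (Protasov 1997). The description of $\rho_2$ by a matrix inequality parallels the exactness of scaled small-gain tests for time-varying uncertainty (Shamma 1994) and the operator-space spectral radii of Shalit and Shamovich (2025). To our knowledge, the intermediate radii and the best probability bound obtainable from additive certificates have not been studied.

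**Key contributions.** Let $\mathcal T$ be the horizon. In the setting of Section 2, and for $\rho_2\ne1$, we prove the following with constants independent of $h$ and $\mathcal T$.

1. For each $p>p^\star$, every Krasovskii certificate gives a bound of at least $\min\{1,c\,\mathcal T(\varepsilon/r)^p\}$ (Theorem 4.2).
2. For each $2\le p<p^\star$, some K-PCBC gives a bound of at most $C\,\mathcal T(\varepsilon/r)^p$, whenever this quantity is below one (Theorem 4.4).
3. The exponent is positive exactly when the quadratic matrix inequality is strictly feasible, and it then exceeds $2$. In that case it is infinite exactly when the optimal Razumikhin gain is at most one (Section 3).

The lower bound comes from a simple observation. An additive certificate remains valid for many copies of the system that exchange their delayed states, and such exchanges can concentrate many small deviations into a few large ones.

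**Organization.** Section 2 states the problem. Section 3 defines the critical exponent, and Section 4 proves the matching bounds. Section 5 contains three case studies, and Section 6 concludes.

**Notation and Preliminaries.** We write $|\cdot|$ for the Euclidean norm and for cardinality, and $[N]=\{1,\dots,N\}$. An *array* is an element $V=(v_i)\in(\mathbb R^n)^N$, with $\|V\|_p=(\sum_i|v_i|^p)^{1/p}$ and $\|V\|_\infty=\max_i|v_i|$. For $\alpha\in\mathbb R^N$, the array $\alpha\otimes v$ has entries $\alpha_iv$. The indicator vector of $S\subseteq[N]$ is $1_S$. The set $\mathcal H_p$ consists of the continuous functions $q:\mathbb R^n\to[0,\infty)$ with $q(tx)=t^pq(x)$ for $t\ge0$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Problem Formulation

### 2.1 Nearly Linear Stochastic Time-Delayed Systems

**Definition 2.1 (System and specification).** Consider
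$$\Sigma:\quad x_{k+1}=f(x_k,x_{k-h})+\varepsilon Ew_k,\qquad f(x,y)=Ax+A_1y+\varphi(x,y),$$
where $h\ge1$, the map $\varphi$ is Borel, $E\in\mathbb R^{n\times n}$ is nonsingular, and the $w_k$ are i.i.d. $\mathcal N(0,\mathbf I_n)$. For $0<\varepsilon<r$, the safe set is $D=\{|x|<r\}$ and the unsafe set is $X_b=\mathbb R^n\setminus D$. The initial set $X_a$ is a nonempty subset of $\{|x|\le\varepsilon\}$.

We call $\Sigma$ *$(\delta,\beta)$-linear* if $|\varphi(0,0)|\le\beta\varepsilon$ and, for all $x,y,x',y'\in D$,
$$|\varphi(x,y)-\varphi(x',y')|\le\delta\max\{|x-x'|,|y-y'|\}+\beta\varepsilon.\tag{2.1}$$

**Remark 2.2.** Our results need a small $\delta$ and allow any fixed $\beta$. This covers three situations.

- (a) A linear closed loop has $\delta=\beta=0$ for every $r$.
- (b) The polynomial systems of Akbarzadeh et al. (2026a), under a fixed polynomial feedback of the form used there, have $f$ polynomial and $f(0,0)=0$. With $(A,A_1)$ the Jacobian at the origin, they are $(\delta,0)$-linear once $r$ is small enough.
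- (c) A linear plant with a bounded input set $U$ has $\varphi=Gu(x,y)$. For fixed $\varepsilon$, it is $(0,\beta)$-linear with $\beta=2\sup_U|Gu|/\varepsilon$, for every $r$ and every admissible feedback. Here $(A,A_1)$ is the open-loop pair.

### 2.2 Krasovskii Barrier Certificates

**Definition 2.3 (Krasovskii certificate).** Let $g,\tilde g:\mathbb R^n\to\mathbb R$ be Borel functions such that $\mathcal B(x,x_1,\dots,x_h)=g(x)+\sum_{i=1}^h\tilde g(x_i)$ is nonnegative. Then $\mathcal B$ is a *Krasovskii certificate* with constants $\eta>0$ and $0<\gamma_a<\gamma_b$ if
$$\mathcal B\le\gamma_a\ \text{ on }X_a^{h+1},\qquad \mathcal B\ge\gamma_b\ \text{ on }X_b\times D^h,\tag{2.2}$$
$$\mathbb E\,g\big(f(x,y)+\varepsilon Ew\big)\le g(x)-\tilde g(x)+\tilde g(y)+\eta\qquad\forall x,y\in D.\tag{2.3}$$
It is a K-PCBC if $g,\tilde g$ are polynomials, and a K-QCBC if they are quadratic forms.

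Condition (2.3) says that the expected increment of $\mathcal B$ is at most $\eta$. This is the definition of Akbarzadeh et al. (2026a) with state set $\mathbb R^n$, except that (2.3) is imposed only on safe histories. The change enlarges the class, so our lower bounds also apply when (2.3) is imposed everywhere.

Let $\mu_{\rm true}$ be the supremum, over initial histories in $X_a^{h+1}$, of the probability of reaching $X_b$ within $\mathcal T\ge1$ steps. Kushner's (1967) inequality for the stopped process gives $\mu_{\rm true}\le(\gamma_a+\eta\mathcal T)/\gamma_b$. Define the best certifiable bound as
$$\mu^\star=\min\Big\{1,\ \inf\frac{\gamma_a+\eta\mathcal T}{\gamma_b}\Big\},$$
where the infimum is over all Krasovskii certificates. Define $\mu^\star_{\rm sos}$ in the same way with $g,\tilde g$ restricted to sums of squares of polynomials of any degree. Then $\mu_{\rm true}\le\mu^\star\le\mu^\star_{\rm sos}$.

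> **Problem 2.4.** Determine the rate at which $\mu^\star$ and $\mu^\star_{\rm sos}$ decrease as $\varepsilon/r\to0$, and compare it with that of $\mu_{\rm true}$.

## 3 The Critical Exponent

### 3.1 Exchange Circuits and Their Spectral Radii

**Definition 3.1 (Critical exponent).** A *layer* of width $N$ is a map $L=\Pi\otimes A+\Pi'\otimes A_1$ on arrays, where $\Pi,\Pi'$ are $N\times N$ permutation matrices. Thus each entry is used once as a current state and once as a delayed state. A *circuit* of depth $k$ is a product of $k$ layers of equal width.

For $2\le p\le\infty$, let $M_k(p)$ be the supremum of $\|\Theta\|_{p\to p}$ over circuits $\Theta$ of depth $k$ and any width, and set
$$\rho_p=\lim_{k\to\infty}M_k(p)^{1/k}.$$
The *critical exponent* is
$$p^\star=\sup\{p\in[2,\infty):\rho_p\le1\}\ \text{ if }\rho_2<1,\qquad p^\star=0\ \text{ if }\rho_2>1.$$

The limit exists because $M_k(p)$ is submultiplicative. Throughout, $d=\max\{1,\|A\|+\|A_1\|\}$, so that $M_k(p)\le d^k$.

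It is convenient to allow entries to be discarded. In a *partial* layer or circuit, $\Pi$ and $\Pi'$ are $0$–$1$ matrices with at most one $1$ in each row and column.

**Lemma 3.2.** The output of a partial circuit is a subarray of the output of a circuit of the same depth, applied to the same input padded with zeros.

**Proof.** For depth $k$, use blocks $0,\dots,k$ of size $N$, and place the input in block $0$. In layer $j$, replace $\Pi$ by its Halmos-type dilation
$$\begin{bmatrix}\Pi&\mathbf I-\Pi\Pi^\top\\ \mathbf I-\Pi^\top\Pi&\Pi^\top\end{bmatrix}$$
on blocks $0$ and $j$, and by the identity elsewhere. This is a permutation matrix. Treat $\Pi'$ likewise. Block $j$ is still zero when layer $j$ is applied, so block $0$ follows the partial circuit. ∎

Let $\mathcal P_k$ be the list of the $2^k$ products of $k$ factors from $\{A,A_1\}$, and let $s_k=\sum_{B\in\mathcal P_k}\|B\|$. The norm in part (ii) below is a standard extremal-norm construction (cf. Protasov 1997).

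**Proposition 3.3.**

(i) We have $\rho_\infty=\lim_k s_k^{1/k}$ and
$$2^{-1/p}\rho_\infty\le\rho_p\le\rho_2^{2/p}\rho_\infty^{1-2/p}\le\rho_\infty.\tag{3.1}$$

(ii) The radius $\rho_\infty$ is the *optimal Razumikhin gain*: the infimum of those $\lambda$ for which some norm satisfies $\|Ax+A_1y\|\le\lambda\max\{\|x\|,\|y\|\}$ for all $x,y$.

(iii) Let $\rho_2<1$. Then $\rho_p<1$ for $2\le p<p^\star$, and $\rho_p>1$ for $p^\star<p<\infty$. If $\rho_\infty\le1$, then $p^\star=\infty$. Otherwise,
$$2<2+\frac{2\ln(1/\rho_2)}{\ln\rho_\infty}\le p^\star\le\frac{\ln2}{\ln\rho_\infty}.$$

**Proof.** (i) Expanding a circuit gives $M_k(p)\le s_k$. Conversely, a binary tree is a partial circuit whose root output is $\sum_{B\in\mathcal P_k}Bv_B$, with $2^k$ free inputs $v_B$. Unit inputs can make the $l$-th coordinate of this output equal to $\sum_B|B^\top\mathbf e_l|$, which is at least $s_k/n$ for some $l$. Hence $M_k(p)\ge2^{-k/p}s_k/n$. This proves the formula for $\rho_\infty$ and the outer inequalities in (3.1).

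The Riesz–Thorin theorem gives
$$\rho_p\le\rho_{p_0}^{1-\theta}\rho_{p_1}^{\theta}\qquad\text{when }\ \frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1},\quad 0<\theta<1.\tag{3.2}$$
Indeed, passing to the coordinate norms on $\mathbb C^{nN}$ changes operator norms by factors depending only on $n$, and these disappear under $k$-th roots. The middle inequality in (3.1) is a special case.

(ii) Such a norm gives $M_k(\infty)\le C\lambda^k$. Conversely, for $\lambda>\rho_\infty$, the norm $\nu(u)=\sum_{k\ge0}\lambda^{-k}\sum_{B\in\mathcal P_k}|B^\top u|$ satisfies $\nu(A^\top u)+\nu(A_1^\top u)\le\lambda\nu(u)$. Its dual norm has the required property.

(iii) If $2<p<p^\star$, apply (3.2) with $p_0=2$ and some $p_1>p$ for which $\rho_{p_1}\le1$. The remaining claims follow from the definition of $p^\star$ and (3.1). ∎

### 3.2 Homogeneous Certificates

The next lemma shows that $\rho_p$ decides the existence of a strict noise-free certificate that is homogeneous of degree $p$.

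**Lemma 3.4.** Let $2\le p<\infty$. Then $\rho_p<1$ if and only if there are $q,\tilde g\in\mathcal H_p$ such that $g=q+\tilde g$ satisfies
$$g(Ax+A_1y)<q(x)+\tilde g(y)\qquad\forall(x,y)\ne0.\tag{3.3}$$
Moreover, $\rho_2<1$ if and only if there are $P\succ P_1\succ0$ with
$$\begin{bmatrix}A&A_1\end{bmatrix}^\top P\begin{bmatrix}A&A_1\end{bmatrix}\prec\operatorname{diag}(P-P_1,P_1).\tag{3.4}$$

Inequality (3.4) is the strict form of the K-QCBC increment condition of Akbarzadeh et al. (2026a), evaluated at the origin.

**Proof.** Suppose that (3.3) holds. Setting $x=0$ or $y=0$ shows that $q$ and $\tilde g$ are positive definite. By compactness, (3.3) still holds with a factor $\lambda<1$ on the right. Each layer then multiplies $\sum_ig(v_i)$ by at most $\lambda$, so $\rho_p<1$.

Suppose next that (3.3) has no solution. We show that $\rho_p\ge1$ by constructing approximate fixed points of partial layers. Write $z=Ax+A_1y$.

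*Step 1: separation.* The functions $q(x)+\tilde g(y)-(q+\tilde g)(z)$ form a convex cone of continuous functions on the unit sphere of $\mathbb R^{2n}$. This cone contains no strictly positive function. By the Hahn–Banach and Riesz theorems, some probability measure $\sigma$ gives each of its members a nonpositive integral.

Let $\sigma_x$ be the image of $|x|^p\sigma$ under $x/|x|$, and define $\sigma_y,\sigma_z$ likewise. Taking $\tilde g=0$ or $q=0$ gives $\sigma_x\le\sigma_z$ and $\sigma_y\le\sigma_z$. In particular, $\sigma_z\ne0$.

*Step 2: averaging over scales.* Let $\nu_x,\nu_y,\nu_z$ be the images of the measure $\sigma\otimes e^{-pt}dt$, $0\le t\le\Lambda$, under $e^tx$, $e^ty$ and $e^tz$. In the coordinates $(u/|u|,\ln|u|)$, the measure $|u|^p\nu_x(du)$ differs from $\sigma_x\otimes\mathrm{Leb}_{[0,\Lambda]}$ by at most
$$2\int|x|^p\,\big|\ln|x|\big|\,d\sigma$$
in total variation. This number is finite and independent of $\Lambda$. The same holds for $y$ and $z$.

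Consequently, $\int|u|^pd(\nu_x-\nu_z)_+$ and $\int|u|^pd(\nu_y-\nu_z)_+$ stay bounded as $\Lambda\to\infty$, while $\int|u|^pd\nu_z\to\infty$. After normalization, we obtain for each $\theta>0$ a bounded random pair $(x,y)$ with $\mathbb E|z|^p>0$ whose laws satisfy
$$\int|u|^pd(\nu_x-\nu_z)_+\le\theta\,\mathbb E|z|^p,\qquad\int|u|^pd(\nu_y-\nu_z)_+\le\theta\,\mathbb E|z|^p.$$

*Step 3: sampling.* Draw $N$ independent copies $(x_i,y_i,z_i)$ and put $V=(z_i)$. Partition a ball containing all their values into finitely many cells of diameter at most $\zeta$. In each cell, match as many $x_i$ as possible to distinct $z_j$. This defines a partial permutation matrix $\Pi$. By the strong law of large numbers,
$$\limsup_{N\to\infty}\frac1N\big\|(\Pi\otimes\mathbf I)V-(x_i)\big\|_p^p\le\zeta^p+\int(|u|+\zeta)^p\,d(\nu_x-\nu_z)_+ .$$
The right side is below $2\theta\,\mathbb E|z|^p$ for small $\zeta$. Define $\Pi'$ in the same way from the $y_i$.

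For large $N$, the partial layer $L=\Pi\otimes A+\Pi'\otimes A_1$ satisfies $\|LV-V\|_p\le d(2\theta)^{1/p}\|V\|_p$, with $V\neq0$. Telescoping and Lemma 3.2 give $M_k(p)\ge1-kd^k(2\theta)^{1/p}$. Letting $\theta\to0$ yields $\rho_p\ge1$.

*Step 4: the quadratic case.* Clearly (3.4) implies (3.3) with $p=2$. Suppose that (3.3) holds with $p=2$ but (3.4) is infeasible. Separation as in Step 1, applied to quadratic forms, gives a nonzero matrix $Z\succeq0$ with diagonal blocks $Z_{11},Z_{22}$ such that
$$Y:=\begin{bmatrix}A&A_1\end{bmatrix}Z\begin{bmatrix}A&A_1\end{bmatrix}^\top\succeq Z_{11},\qquad Y\succeq Z_{22}.$$
The map $Y'\mapsto\mathbb E\,g(Y'^{1/2}w)$ is continuous and coercive, so it has a minimizer $Y'$ subject to $Y'\succeq Y$.

Let $(x,y)$ be centered Gaussian with covariance $Z+\operatorname{diag}(Y'-Z_{11},Y'-Z_{22})$. Both $x$ and $y$ have covariance $Y'\ne0$, and $z$ has covariance at least $Y$. Integrating (3.3) gives $\mathbb Eg(z)<\mathbb Eg(x)$, which contradicts minimality. ∎

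## 4 Sharp Bounds on the Certifiable Probability

### 4.1 Lower Bound for All Krasovskii Certificates

We first extract from the definition of $p^\star$ finitely many circuits that amplify a deviation and can be applied repeatedly. The proof borrows two classical devices: testing an operator on indicator functions (Stein and Weiss 1959) and randomization by signs (cf. Marcinkiewicz and Zygmund 1939).

**Lemma 4.1 (Amplification).** Let $\rho_2\ne1$ and $p^\star<p<\infty$. There exist a nonempty open cone $K\subseteq\mathbb R^n\setminus\{0\}$, a number $\delta_0>0$, and a finite family of triples $(\Theta,S,J)$, each consisting of a circuit and two nonempty sets of its indices, with the following property. For each $v\in K$, the family contains a triple such that every array $z$ with $\|z-\Theta(1_S\otimes v)\|_\infty\le\delta_0|v|$ satisfies
$$z_i\in K\ \text{ and }\ |z_i|^p>2|v|^p\quad(i\in J),\qquad\sum_{i\in J}|z_i|^p>|S|\,|v|^p.\tag{4.1}$$

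**Proof.** Put $s=p$ if $\rho_2<1$, and $s=2$ if $\rho_2>1$. In both cases $\rho:=\rho_s>1$. Define the seminorms
$$m_k(v)=\sup_{\Theta,S}|S|^{-1/s}\,\|\Theta(1_S\otimes v)\|_s,$$
where $\Theta$ ranges over circuits of depth $k$ and $S\ne\emptyset$.

*Step 1: indicator inputs suffice.* We claim that, for depth $k\ge1$ and all $\alpha\in\mathbb R^N$,
$$\|\Theta(\alpha\otimes v)\|_s\le C\big(k\,m_k(v)+|v|\big)\|\alpha\|_s.\tag{4.2}$$
It suffices to treat $\alpha\ge0$. Its binary expansion $\alpha=\sum_{j\in\mathbb Z}2^j1_{S_j}$ satisfies $\sum_j2^{js}|S_j|\le\|\alpha\|_s^s$.

Each output is connected to at most $2^k$ inputs, and each input to at most $2^k$ outputs. Let $\alpha_i^*$ be the largest value of $\alpha$ among the inputs connected to output $i$. Then $\|\alpha^*\|_s\le2^k\|\alpha\|_s$.

Fix an integer $l\ge1$. Digits with $2^j>\alpha_i^*$ do not affect output $i$. Digits with $2^j\le2^{-l}\alpha_i^*$ contribute at most $2^{1-l}d^k|v|\alpha_i^*$ in total. At most $l$ digits remain, so
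$$|\Theta(\alpha\otimes v)_i|\le l\Big(\sum_j2^{js}|\Theta(1_{S_j}\otimes v)_i|^s\Big)^{1/s}+2^{1-l}d^k|v|\alpha_i^*.$$
Taking $\ell^s$ norms with $l=\lceil1+k\log_2(2d)\rceil$ proves (4.2).

*Step 2: the cone.* Let $W=\{v:\limsup_km_k(v)^{1/k}<\rho\}$. This is a subspace. It is invariant under $A$ and $A_1$, because Lemma 3.2 gives $m_k(Av),\,m_k(A_1v)\le m_{k+1}(v)$. Applying (4.2) to a basis of $W$, we find $\lambda\in(1,\rho)$ and $C_0$ such that
$$\|\Theta V\|_s\le C_0\lambda^k\|V\|_s\qquad\text{for all }V\in W^N.$$
In particular, $W\ne\mathbb R^n$.

Let $\pi$ be the orthogonal projection onto $W^\perp$, acting entrywise on arrays. Define $\bar m_k(v)$ like $m_k(v)$, with $\pi$ applied to the output. If $V_j$ is the array after $j$ layers, then $U_j=V_j-\pi V_j\in W^N$ satisfies
$$U_{j+1}=L_{j+1}U_j+(\mathbf I-\pi)L_{j+1}\pi V_j.$$
Hence, for a unit vector $v$,
$$m_k(v)\le\bar m_k(v)+C_0\lambda^k+C_0d\sum_{j<k}\lambda^{k-1-j}\bar m_j(v).\tag{4.3}$$

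Fix $\tau\in(\lambda,\rho)$. If $v\notin W$, the sequence $\tau^{-k}\bar m_k(v)$ is unbounded, since otherwise (4.3) would give $m_k(v)=O(\tau^k)$. There are therefore arbitrarily large $k$ at which this sequence exceeds $1$ and all its earlier terms. At such $k$, (4.3) gives
$$\bar m_k(v)\ge\tau^k,\qquad m_k(v)\le C_1\bar m_k(v),\qquad C_1=1+C_0+\frac{C_0d}{\tau-\lambda}.\tag{4.4}$$

Set $\kappa=1/(21C_1)$ and $K=\{u:|\pi u|>\kappa|u|\}$. Fix a unit vector $v$ in the closure of $K$, so that $v\notin W$. Take a large $k$ satisfying (4.4) and write $\bar m=\bar m_k(v)$. We now find a triple for which $z=\Theta(1_S\otimes v)$ satisfies (4.1).

*Step 3: the case $\rho_2<1$.* Here $s=p>2$. Choose $\Theta,S$ with $\|\pi z\|_p\ge\frac12\bar m|S|^{1/p}$. The entries with $z_i\notin K$ contribute at most $\kappa\|z\|_p\le\frac1{21}\bar m|S|^{1/p}$ to this norm. The entries with $|z_i|^p\le2$ satisfy
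$$\sum|z_i|^p\le2\|z\|_2^2\le2M_k(2)^2|S|\le|S|$$
for large $k$. The set $J$ of remaining indices therefore has $(\sum_J|z_i|^p)^{1/p}\ge(\frac14\tau^k-1)|S|^{1/p}$. This gives (4.1) for large $k$.

*Step 4: the case $\rho_2>1$.* Here $s=2$, and $p>0$ may be small, so we need a fixed fraction of the outputs to be large. Choose a circuit $\Theta_0$ of width $N_0$, a set $S_0$, and an array $Y\in(W^\perp)^{N_0}$ with $\|Y\|_2=1$ such that
$$\langle\Theta_0(1_{S_0}\otimes v),Y\rangle\ge\tfrac12\bar m|S_0|^{1/2}.$$
Define $a\in\mathbb R^{N_0}$ by $a^\top\alpha=\langle\Theta_0(\alpha\otimes v),Y\rangle$. Then $|a|\ge\bar m/2$.

Let $\omega$ be uniform on $\Omega=\{\pm1\}^{N_0}$. Each layer $\Pi\otimes A+\Pi'\otimes A_1$ of $\Theta_0$ induces a layer on arrays indexed by $\Omega$, which sends $Z$ to
$$\omega\mapsto AZ(\Pi^{-1}\omega)+A_1Z(\Pi'^{-1}\omega).$$
Let $\Theta$ be the resulting circuit. A change of variables in each layer gives $\mathbb E[\omega\otimes(\Theta Z)(\omega)]=\Theta_0\,\mathbb E[\omega\otimes Z(\omega)]$.

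Take $S=\{\omega:a^\top\omega>0\}$, $z=\Theta(1_S\otimes v)$ and $\ell(\omega)=\sum_i\omega_iY_i$. Expanding the powers gives $\mathbb E|\ell|^2=1$, $\mathbb E|\ell|^4\le3$ and $\mathbb E(a^\top\omega)^4\le3|a|^4$. By Hölder's inequality, $\mathbb E|a^\top\omega|\ge|a|/\sqrt3$. Thus
$$\mathbb E\langle z,\ell\rangle=a^\top\mathbb E[\omega1_S]=\tfrac12\mathbb E|a^\top\omega|\ge\bar m/7,\qquad(\mathbb E|z|^2)^{1/2}\le m_k(v)\le C_1\bar m.$$

Let $J=\{\omega:z(\omega)\in K,\ |z(\omega)|>\bar m/21\}$. Since $\ell\in W^\perp$, the event $\{z\notin K\}$ contributes at most $\kappa C_1\bar m=\bar m/21$ to $\mathbb E|\langle z,\ell\rangle|$. So does the event $\{|z|\le\bar m/21\}$. Hence
$$\bar m/21\le\mathbb E\big[|z||\ell|1_J\big]\le C_1\bar m\,\big(3\,\mathbb P(J)\big)^{1/4}.$$
It follows that $|J|\ge\kappa^4|\Omega|/3$. On $J$ we have $|z|>\tau^k/21$, so (4.1) holds for large $k$.

*Step 5: compactness.* For a fixed triple, the conditions (4.1) are open in $(v,z)$. The unit vectors in the closure of $K$ form a compact set, so finitely many triples and one margin $\delta_0$ serve all of them. Homogeneity extends the conclusion to all $v\in K$. ∎

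We now prove the first main result.

**Theorem 4.2 (Lower bound).** Let $\rho_2\ne1$, $p^\star<p<\infty$ and $\beta\ge0$. There are $\delta,c>0$, depending only on $(A,A_1,E,p,\beta)$, such that every Krasovskii certificate of a $(\delta,\beta)$-linear system satisfies
$$\eta\ge c\,(\varepsilon/r)^p(\gamma_b-\gamma_a).\tag{4.5}$$
Consequently, $\mu^\star\ge\min\{1,\ c\,\mathcal T(\varepsilon/r)^p\}$ for all $h,\mathcal T\ge1$.

**Proof.** With $t=\gamma_a/\gamma_b$, inequality (4.5) gives
$$\frac{\gamma_a+\eta\mathcal T}{\gamma_b}\ge t+(1-t)\,c\,\mathcal T(\varepsilon/r)^p.$$
So it suffices to prove (4.5).

*Step 1: normalization.* Put $\Delta=\gamma_b-\gamma_a$. Since $\mathcal B\ge0$, both $g$ and $\tilde g$ are bounded below. By (2.2), the function $g+h\inf_D\tilde g$ is at least $\gamma_b$ on $X_b$ and at most $\gamma_a$ on $X_a$. Therefore $\psi=g-\inf g$ satisfies
$$\psi\ge0,\qquad\psi\ge\Delta\ \text{ on }X_b,\qquad\inf_D\psi=0.$$

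*Step 2: exchanging delayed states.* Let $\xi_1,\dots,\xi_N\in D$, and let $\sigma,\sigma'$ be permutations of $[N]$. Sum (2.3) over the pairs $(\xi_{\sigma(i)},\xi_{\sigma'(i)})$. All terms in $\tilde g$ cancel. Hence there is one value of $w$, common to all $i$, for which
$$\sum_i\psi(\xi_i^+)\le\sum_i\psi(\xi_i)+N\eta,\qquad\xi_i^+=f(\xi_{\sigma(i)},\xi_{\sigma'(i)})+\varepsilon Ew.\tag{4.6}$$

*Step 3: admissible pairs.* Take $K$, $\delta_0$ and the family of Lemma 4.1. Let $\bar N$ and $\bar k$ bound its widths and depths. Set
$$\delta=\min\{1,\tfrac12\delta_0(d+1)^{-\bar k}\},\qquad R=\max\{1,\beta/\delta\},$$
$$\Phi(b,v)=\psi(b+v)+\bar N\psi(b)+2\bar N\bar k\eta.$$

Choose $x_*\in D$ with $\psi(x_*)\le\eta$, and put $b_*=f(x_*,x_*)$. By (2.3),
$$\mathbb E\,\psi(b_*+\varepsilon Ew)\le\psi(x_*)+\eta\le2\eta.\tag{4.7}$$
Let $w'$ be an independent copy of $w$. Put $b=b_*+\varepsilon Ew$ and $v=\varepsilon E(w'-w)$. Since $E$ is nonsingular, the event $\{v\in K,\ |v|\ge R\varepsilon\}$ has a probability $\theta>0$ that does not depend on $\varepsilon$. By (4.7), some outcome in this event has $\psi(b)+\psi(b+v)\le4\eta/\theta$. For that outcome,
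$$\Phi(b,v)\le C_2\eta,\qquad C_2=4\bar N/\theta+2\bar N\bar k.$$

Call a pair $(b,v)$ *admissible* if
$$b,\ b+v\in D,\qquad v\in K,\qquad|v|\ge R\varepsilon,\qquad\Phi(b,v)\le C_2\eta\,(|v|/\varepsilon)^p.$$
The pair just found is admissible unless one of its two points is unsafe. In that case $\Delta\le C_2\eta$, and (4.5) follows because $\varepsilon<r$. We may therefore assume that an admissible pair exists.

*Step 4: iteration.* Let $(b,v)$ be admissible, and take the triple $(\Theta,S,J)$ for $v$. Add $\bar N|J|$ extra indices that all permutations fix, so the total width is at most $2\bar N|J|$. Place $b+v$ at the indices in $S$ and $b$ at all others. Apply (4.6) successively with the permutations of $\Theta$, stopping if some point leaves $D$. At every stage reached, the sum of $\psi$ over all points is at most
$$\Xi=|S|\,\psi(b+v)+2\bar N|J|\big(\psi(b)+\bar k\eta\big).$$

If some point leaves $D$, then $|v|<2r$ gives
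$$\Delta\le\Xi\le2\bar N\Phi(b,v)\le2\bar NC_2\,\eta\,(2r/\varepsilon)^p,$$
which is (4.5).

Otherwise, all $k$ layers are completed inside $D$. At each stage the extra indices carry one common point. Subtract it from the other points, and let $\zeta_j$ be the $\ell^\infty$ distance between the resulting array and $L_j\cdots L_1(1_S\otimes v)$. The common noise cancels in these differences. By (2.1) and $\beta\varepsilon\le\delta|v|$,
$$\zeta_0=0,\qquad\zeta_{j+1}\le(d+1)\zeta_j+2\delta d^j|v|.$$
Thus $\zeta_k\le2\delta(d+1)^k|v|\le\delta_0|v|$.

Write the final points as $b'$ at the extra indices and $b'+z_i$ at the others. Then (4.1) holds, and
$$\begin{aligned}\sum_{i\in J}\Phi(b',z_i)&\le\Xi+2\bar N\bar k|J|\eta\\&=|S|\,\psi(b+v)+2|J|\big(\bar N\psi(b)+2\bar N\bar k\eta\big)\\&\le\max\{|S|,2|J|\}\,\Phi(b,v)\ \le\ \sum_{i\in J}\frac{|z_i|^p}{|v|^p}\,\Phi(b,v).\end{aligned}$$
Hence, for some $i\in J$, the pair $(b',z_i)$ is admissible and $|z_i|^p>2|v|^p$.

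Every admissible pair has $|v|<2r$, so this alternative can occur only finitely often. Eventually some point leaves $D$, which proves (4.5). ∎

**Remark 4.3.** The theorem also holds for certificates $g(x)+\sum_i\tilde g_i(x_i)$ with a different function for each lag. The increment condition at the history $(x,\dots,x,y)$ is (2.3) with $\tilde g=\tilde g_h$. In Step 1, replace $h\inf_D\tilde g$ by $\sum_i\inf_D\tilde g_i$.

### 4.2 Attainment by Polynomial Certificates

The second main result shows that the exponent in Theorem 4.2 cannot be lowered below $p^\star$.

**Theorem 4.4 (Upper bound).** Let $\rho_2<1$, $2\le p<p^\star$ and $\beta\ge0$. There are $\delta,C>0$, depending only on $(A,A_1,E,p,\beta)$, such that every $(\delta,\beta)$-linear system satisfies
$$\mu^\star_{\rm sos}\le C\,\mathcal T(\varepsilon/r)^p\qquad\text{for all }h,\mathcal T\ge1.$$

**Proof.** *Step 1: a continuous certificate.* By Proposition 3.3(iii) and Lemma 3.4, there are positive definite $q,\tilde g\in\mathcal H_p$ and $c_1>0$ such that $g=q+\tilde g$ satisfies
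$$g(Ax+A_1y)\le q(x)+\tilde g(y)-2c_1t^p,\qquad t=\max\{|x|,|y|\}.$$
There is also $C_3$ such that
$$g(z+u)\le g(z)+c_1d^{-p}|z|^p+C_3|u|^p\qquad\forall z,u.$$
This follows from uniform continuity and homogeneity when $|u|/|z|$ is small, and from $g(z+u)\le C|u|^p$ otherwise.

Apply this with $z=Ax+A_1y$ and $u=\varphi(x,y)+\varepsilon Ew$. For $x,y\in D$ we have $|z|\le dt$ and $\mathbb E|u|^p\le(2\delta t)^p+C\varepsilon^p$. If $C_3(2\delta)^p\le c_1$, then (2.3) holds with $\eta=C\varepsilon^p$.

Now keep $g$ and replace $\tilde g$ by $(\tilde g-\max_{|x|\le\varepsilon}\tilde g)_+$. This increases $\eta$ by at most $C\varepsilon^p$ and makes $\tilde g$ vanish on $X_a$. Thus (2.2) holds with $\gamma_a=C\varepsilon^p$ and $\gamma_b=\min_{X_b}g=cr^p$, independently of $h$. If $\gamma_b\le\gamma_a$, the theorem is trivial. Otherwise, we have a continuous certificate with the claimed bound.

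*Step 2: approximation.* The functions $e^{-|x|}s(x)$, with $s$ a polynomial, are dense in $C_0(\mathbb R^n)$. To recall why, let a finite signed measure $\nu$ annihilate them. The Fourier transform of $e^{-|x|}\nu$ is analytic and has all derivatives zero at the origin, so $\nu=0$.

Choose polynomials $s_j$ with $\sup_xe^{-|x|}|s_j-\sqrt g|\to0$, and likewise $\tilde s_j$ for $\sqrt{\tilde g}$. Set
$$g_j=s_j^2+\gamma_b|x|^2/R^2,\qquad\tilde g_j=\tilde s_j^2.$$
These are sums of squares, and $g_j\ge\gamma_b$ for $|x|\ge R$. Moreover, $|s_j^2-g|$ and $|\tilde s_j^2-\tilde g|$ are at most $o(1)\,e^{2|x|}$, uniformly in $x$.

The map $f$ is bounded on $D^2$, and the noise has all exponential moments. Taking first $R$ and then $j$ large, we therefore obtain (2.2)–(2.3) for $(g_j,\tilde g_j)$ with constants arbitrarily close to $(\gamma_a,\gamma_b,\eta)$. ∎

**Corollary 4.5.** Let $\rho_2\ne1$, and fix $\mathcal T$. In cases (a) and (c) of Remark 2.2, uniformly in $h$,
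$$\lim_{\varepsilon/r\to0}\frac{\ln\mu^\star}{\ln(\varepsilon/r)}=\lim_{\varepsilon/r\to0}\frac{\ln\mu^\star_{\rm sos}}{\ln(\varepsilon/r)}=p^\star.$$
In case (b), the upper and lower limits of these ratios as $\varepsilon\to0$ tend to $p^\star$ as $r\to0$.

**Proof.** Combine Theorems 4.2 and 4.4 with $\mu^\star\le\mu^\star_{\rm sos}\le1$. ∎

### 4.3 Comparison with the True Probability

For comparison, we record a standard impulse-response estimate.

**Proposition 4.6.** Suppose that $A+\zeta A_1$ has spectral radius below one for every complex $\zeta$ with $|\zeta|=1$. This holds whenever $\rho_2<1$. There are $\delta,c,C>0$, depending only on $(A,A_1,E,\beta)$, such that every $(\delta,\beta)$-linear system satisfies $\mu_{\rm true}\le C\,\mathcal T\exp(-cr^2/\varepsilon^2)$.

**Proof.** If $\rho_2<1$, then (3.4) gives $(A+\zeta A_1)^*P(A+\zeta A_1)\prec P$, so the hypothesis holds.

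Write $(A+\zeta A_1)^k=\sum_{j=0}^kH_{k,j}\zeta^j$. By compactness, these powers decay geometrically, uniformly on the unit circle. Cauchy's estimate then gives $\Gamma=\sum_{k,j}\|H_{k,j}\|<\infty$.

Set $x_t=0$ for $t<-h$, and put $\chi_t=x_t-Ax_{t-1}-A_1x_{t-1-h}$. Then $x_t=\sum_{k,j}H_{k,j}\chi_{t-k-jh}$, so $|x_t|\le\Gamma\max_{i\le t}|\chi_i|$. For $t\le0$ we have $|\chi_t|\le(1+d)\varepsilon$. From time $1$ up to the first exit time,
$$|\chi_t|\le\delta r+2\beta\varepsilon+\varepsilon|Ew_{t-1}|.$$

Take $\delta=1/(2\Gamma)$. If $r/\varepsilon>\Gamma(1+d+8\beta)$, an exit by time $\mathcal T$ requires $|Ew_t|\ge r/(4\Gamma\varepsilon)$ for some $t<\mathcal T$. A union bound gives the claim. Smaller values of $r/\varepsilon$ are covered by enlarging $C$. ∎

### 4.4 Discussion

*The effect of the degree.* Suppose that $g$ has degree at most $m$. By (4.7), the nonnegative polynomial $u\mapsto\psi(b_*+\varepsilon Eu)$ has Gaussian $L^1$ norm at most $2\eta$. Equivalence of norms in finite dimension then gives $\gamma_b-\gamma_a\le C\eta(r/\varepsilon)^m$. A K-QCBC therefore has exponent at most $2$.

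Since $p^\star>2$ whenever $\rho_2<1$, higher degrees do improve the rate in that case. However, the improvement stops at $p^\star$, which may be arbitrarily close to $2$. When $\rho_2>1$, no degree gives a positive exponent.

*Controller synthesis.* For fixed $\theta\in(0,1)$, the constraint $P_1=\theta P$ is linear. Adding it to (3.4) makes $(x^\top Px)^{1/2}$ a norm with Razumikhin gain below one. Any feedback whose linearization passes this stronger test has $p^\star=\infty$.

## 5 Case Studies

### 5.1 Case Study 1: Every Finite Exponent Above Two

For $1/2<a<1/\sqrt2$, consider the linear system with $E=\mathbf I_2$ and
$$A=a\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad A_1=a\begin{bmatrix}0&1\\0&-1\end{bmatrix}.\tag{5.1}$$

**Proposition 5.1.** For (5.1), $\rho_p=2^{1-1/p}a$ and $p^\star=1/\log_2(2a)$, which takes every value in $(2,\infty)$. Moreover, for all $h,\mathcal T\ge1$ and $0<\varepsilon<r$,
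$$\mu^\star\ge\min\Big\{1,\ \frac{\mathcal T}{60}\Big(\frac\varepsilon r\Big)^{p^\star}\Big\}.$$

**Proof.** In coordinates, $|Ax+A_1y|^2=2a^2(x_1^2+y_2^2)$, so $\rho_2=\sqrt2a$. Every product in $\mathcal P_k$ has norm $\sqrt2a^k$, so $\rho_\infty=2a$. The two bounds on $\rho_p$ in (3.1) coincide, which gives $\rho_p$ and $p^\star$.

For the explicit bound, let $\Psi(b,t)$ be the sum of $\psi$ over the *cross* $\{b\pm t\mathbf e_1,\ b\pm t\mathbf e_2\}$. Suppose that the cross lies in $D$, and take two copies of it. Pair the current state $b\pm t\mathbf e_1$ with the delayed state $b\pm t\mathbf e_2$, using all four sign choices. The four outputs form a cross of size $2at$. Pair the remaining current and delayed states arbitrarily. By (4.6), for some $b'$,
$$\Psi(b',2at)+8\eta\le2\big(\Psi(b,t)+8\eta\big).$$

The density of $\mathcal N(\pm\mathbf e_i,\frac12\mathbf I_2)$ is at most $2e$ times that of $\mathcal N(0,\mathbf I_2)$. Average over $b=b_*+\varepsilon w/\sqrt2$, and use (4.7) with $\psi(x_*)$ sufficiently small. Since $8e<22$, some $b$ has $\Psi(b,\varepsilon)\le22\eta$.

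A cross of size at least $r$ meets $X_b$. The iteration therefore reaches $X_b$ after $j\le\lceil p^\star\log_2(r/\varepsilon)\rceil$ steps. Hence
$$\gamma_b-\gamma_a\le30\cdot2^j\eta\le60\,(r/\varepsilon)^{p^\star}\eta,$$
and the bound follows as in Theorem 4.2. ∎

Take $a=2/3$, so that $p^\star\approx2.409$, and let $X_a=\{0\}$. The state is centered Gaussian, and its covariance is nondecreasing in time. Therefore
$$\mathbb E|x_{k+1}|^2\le2a^2\,\mathbb E|x_{k+1}|^2+2\varepsilon^2,$$
which gives $\mathbb E|x_k|^2\le18\varepsilon^2$. It follows that $\mu_{\rm true}\le\mathcal T\exp(-r^2/(36\varepsilon^2))$. Table 1 compares the two bounds.

**Table 1.** Bounds for (5.1) with $a=2/3$ and $X_a=\{0\}$, valid for every delay.

| $r/\varepsilon$ | Lower bound on $\mu^\star$ (capped at $1$) | Upper bound on $\mu_{\rm true}$ |
|---|---|---|
| $30$ | $4.5\times10^{-6}\,\mathcal T$ | $1.4\times10^{-11}\,\mathcal T$ |
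| $50$ | $1.3\times10^{-6}\,\mathcal T$ | $7\times10^{-31}\,\mathcal T$ |
| $100$ | $2.5\times10^{-7}\,\mathcal T$ | $3\times10^{-121}\,\mathcal T$ |

For $r=50\varepsilon$ and $\mathcal T=10^6$, we obtain $\mu^\star=1$ while $\mu_{\rm true}<10^{-24}$.

### 5.2 Case Study 2: Feedback and Input Constraints

Add an input term $\mathbf e_2u$ to (5.1). The feedback $u=-a(x_1-y_2)$ gives the closed-loop matrices $a\mathbf e_1\mathbf e_1^\top$ and $a\mathbf e_1\mathbf e_2^\top$. Only two products of each length are nonzero, so $\rho_\infty=a<1$ and $p^\star=\infty$.

If instead $u$ is confined to a bounded interval, Remark 2.2(c) applies. For fixed $\varepsilon$ and $r\to\infty$, the exponent is then $1/\log_2(2a)$ under every admissible feedback.

### 5.3 Case Study 3: A Deadbeat System with Exponent Zero

For $a>1$, consider the linear system given by the classical nilpotent pencil
$$A=a\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad A_1=a\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix},\qquad E=\mathbf I_3.$$
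Since $(A+\zeta A_1)^3=0$ for all $\zeta$, the noise-free system reaches the origin in finite time for every delay. By Proposition 4.6, $\mu_{\rm true}$ has a Gaussian tail.

On the other hand, $AA_1=a^2\operatorname{diag}(1,-1,0)$. Partial circuits of width one therefore give $\rho_2\ge a>1$, so $p^\star=0$. For this system, Krasovskii certificates cannot certify a failure probability that decays like any positive power of $\varepsilon/r$.

## 6 Conclusion

For nearly linear time-delayed systems with nondegenerate Gaussian noise and $\rho_2\ne1$, one exponent of the linear part governs the best bound obtainable from Krasovskii barrier certificates. The quadratic matrix inequality decides whether this exponent is positive, and the Razumikhin gain then decides whether it is finite. When it is finite, the additive form limits the certified probability at every polynomial degree. The lower bounds concern additive, time-invariant certificates only. The boundary case $\rho_2=1$, singular noise, strongly nonlinear dynamics on large safe sets, and the efficient computation of $p^\star$ are not settled here.
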